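# Bayesian Dynamic Pricing in Queueing Systems: A Prior-Independent Bound on the Cost of Incomplete Learning Under Smooth, Regular Demand

Claude

*Autonomous unpublished manuscript*

A Bayesian seller who discounts the future may keep a bad price forever, and without congestion this can cost her almost all of her revenue. We show that a queue limits this loss. We consider an observable $M/M/1$ queue in which valuations and delay costs are known affine functions of a one-dimensional customer type, and types rank in the same order at all relevant waits. The provider has a nonparametric prior over continuously differentiable type distributions with a known best type, subject to a moment condition on the densities. Suppose that the true distribution is regular and that the load $\rho=\lambda/\mu$ is at most one. Then, for every such prior and every discount rate, an optimal Bayesian policy almost surely earns in the limit at least as much as a provider who *knows* the distribution but whose customers wait *two additional mean service times*. The number two cannot be lowered. For $\rho>1$, the guarantee holds with $2+3\ln\rho$ service times. With bounded delay costs, the limiting loss per unit time therefore stays bounded as demand and capacity grow in proportion.

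*Key words:* Bayesian learning; dynamic pricing; incomplete learning; queueing; resource augmentation

## 1. Introduction

It has been known since Rothschild (1974) that a seller who optimally balances learning and earning may settle on the wrong price. Afèche and Ata (2013) found that a queue can change this outcome. Their model has two customer types and one unknown proportion. The provider learns that proportion whenever some queue length calls for the informative price at every belief, and their computations indicate that this happens in large systems.

That mechanism requires an unknown that a single price can reveal. If the whole distribution of delay costs is unknown, finitely many prices cannot identify it, and prices can again converge to the wrong levels. Two questions arise. Does the queue still protect the provider when her uncertainty is nonparametric? If so, how much can her remaining ignorance cost?

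We answer both for a queue without buffer limit and with one-dimensional, consistently ranked customer types. The prior ranges over smooth distributions and the true distribution is regular, in the senses defined in §3. Our benchmark is a fully informed provider whose customers must each wait $k$ extra service times. Theorem 1 shows that the Bayesian provider does at least as well in the limit, with $k=2$ if $\rho\le1$ and $k=2+3\ln\rho$ otherwise. The number $k$ does not depend on the prior, the discount rate, the customer attributes, or any smoothness or curvature constant. Proposition 4 shows that no $k<2$ works. Thus, for $\rho\le1$, *the worst-case cost of incomplete learning is exactly two places in line*.

The provider rations service more strictly as the queue grows. Her marginal customer therefore differs across queue lengths, and she learns demand at each of these margins. The prices at lengths $n-1$ and $n+1$ serve as free experiments that bracket the best price at length $n$. The main work is to show that the Bellman equation keeps these brackets narrow, whatever she believes about demand elsewhere.

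## 2. Literature Review

Our model builds on Afèche and Ata (2013), who in turn build on Naor (1969) and Chen and Frank (2001). They solve the Bayesian problem for a buffer of size two and study the general buffer numerically. They also suggest that richer delay cost distributions may promote price convergence. We give this suggestion a precise form. Their two-point distributions are not smooth, so our results do not contain theirs.

*Bayesian pricing without congestion.* Rothschild (1974), McLennan (1984), and Easley and Kiefer (1988) establish that optimal learning can be incomplete. Kaji et al. (2026) prove, in a Gaussian linear model and under regularity conditions, that it is incomplete almost surely at every fixed discount factor. Positive results rely on identifying actions (Easley and Kiefer 1988), noiseless observations (Aghion et al. 1991), or vanishing discounting (Aghion et al. 1991, Fudenberg and He 2026).

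Aghion et al. use smoothness and quasiconcavity to turn local experiments into global conclusions, and we borrow this idea. In our setting the observations are noisy and the local variation comes from the queue. Exogenous covariates are also known to supply free exploration in parametric models (Qiang and Bayati 2016, Bastani et al. 2021).

*Learning in controlled systems.* Esponda and Pouzo (2021) relate Bayesian steady states in Markov decision processes to self-confirming behavior, and point out that experimentation can have negative value there. Our Proposition 2 is a result of their kind, adapted to the queue. Chen et al. (2026) design a learning algorithm for congestion-dependent pricing from a finite menu, with nearly optimal square-root regret. Such algorithms explore by design. We ask what happens under the policy that a discounting provider finds optimal. We know of no earlier sharp bound on its limiting loss that is uniform over nonparametric priors and discount rates.

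*Performance guarantees.* Kim and Randhawa (2018) and Bergquist and Elmachtoub (2023) compare simple and optimal pricing in queues with known demand. Comparing an uninformed decision maker with a slightly handicapped informed one follows Bulow and Klemperer (1996) in auctions and Kalyanasundaram and Pruhs (2000) in scheduling.

## 3. Model

Customers arrive at rate $\lambda$ to a first-in-first-out $M/M/1$ system with service rate $\mu$, and $\rho=\lambda/\mu$. The provider discounts revenues at rate $\beta>0$. She observes arrivals and purchases, but not types.

A customer of type $t$ has valuation $R-\sigma t$ and delay cost $c(t)=h+\kappa t$ per unit of waiting time. The constants $R>0$, $\sigma\ge0$, $h\ge0$, and $\kappa$ are known. Types lie in $Y=[0,R/\sigma]$, or in $Y=[0,\infty)$ if $\sigma=0$. The net value of service after a wait of $w\ge0$ mean service times is
$$U_w(t)=R-\sigma t-c(t)w/\mu .$$
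Its slope in $t$ is $-B_w$, where $B_w=\sigma+\kappa w/\mu$. We assume throughout that
$$\kappa>0,\qquad\text{or}\qquad h>0\ \text{ and }\ \sigma+\kappa(R/h+1/\mu)>0. \tag{1}$$

The case $\sigma=0$ is the model of Afèche and Ata with a continuum of delay costs. The case $\kappa=0$ has heterogeneous valuations and a common delay cost. If $\kappa<0$, customers with higher valuations are more impatient, and (1) prevents their net values from crossing at relevant waits.

Condition (1) implies that $c(t)>0$ for all $t\in Y\setminus\{0\}$, and that
$$U_w(t)\ge0\text{ for some }t\in Y\quad\Longrightarrow\quad B_{w'}>0\ \text{ for all }0<w'\le w+1. \tag{2}$$
This is clear for $\kappa>0$. For $\kappa\le0$ and $w>R\mu/h$, the function $U_w$ is negative at both ends of $Y$. So the premise forces $w\le R\mu/h$, and (1) applies.

A customer who finds $n$ others in the system buys if $U_n(t)$ is at least the posted price. By (2), choosing a nonnegative price amounts to choosing a *cutoff* $t\in T_n$, where
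$$T_w=\{0\}\cup\{t\in Y:U_w(t)\ge0\}.$$
The price is then $U_n(t)$ and the types below $t$ buy. Cutoff $0$ means rejection. When $\sigma=0$, all customers value the empty system equally. We then set $T_0=\{0,\infty\}$, where cutoff $\infty$ sells to everyone at the price $U_0(\infty)=R$.

A *demand scenario* is a continuous distribution function $F$ on $Y$ with $F(0)=0$. We use three conditions.

- A scenario is *smooth* if it is continuously differentiable in the interior of $Y$ and $F(t)>0$ for $t>0$. The best type, $t=0$, is thus known.
- A smooth scenario is *regular* if $\varphi(t)=t+F(t)/F'(t)\in(0,\infty]$ is nondecreasing in the interior of $Y$. This is the condition of Myerson (1981), and it holds whenever $F$ is log-concave.
- A prior is a Borel probability measure on scenarios under the supremum norm. It is *admissible* if $F$ is almost surely smooth and $\mathbb E\sup_{t\in I}F'(t)<\infty$ for each compact interval $I$ in the interior of $Y$.

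An admissible prior need not be concentrated on regular scenarios. Almost sure statements refer to the joint law of the true scenario, drawn from the prior, and the system's history.

We work with the uniformized system. Each epoch is an arrival with probability $\lambda/(\lambda+\mu)$ and a potential departure otherwise. The discount factor per epoch is $\gamma=(\lambda+\mu)/(\beta+\lambda+\mu)$.

## 4. Analysis of the Optimal Pricing Policies

All proofs are in the appendix.

### 4.1. Pricing Under a Known Demand Scenario

Consider a provider who knows $F$ and has *handicap* $k\ge0$: each of her customers waits an additional $k/\mu$ time units, which use no capacity. Her optimal discounted revenue $v_n^{F,k}$ is the unique bounded solution of
$$\beta v_n=\mu D_{n-1}+\lambda\max_{t\in T_{n+k}}F(t)\,[U_{n+k}(t)-D_n],\qquad n\ge0. \tag{3}$$
Here $D_n=v_n-v_{n+1}$ is the displacement cost of a sale, and $D_{-1}=0$. A sequence of cutoffs $(t_n)$ is *optimal for $F$* if it attains these maxima when $k=0$.

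**Proposition 1.** *Let $(t_n)$ be optimal for a smooth scenario $G$. There is a system size $N\in\{1,2,\dots,\infty\}$ such that $t_n>t_{n+1}$ for $n<N$ and $t_n=0$ for $n\ge N$. If $N<\infty$, then*
$$hN(1+\rho+\dots+\rho^N)\ge R\mu. \tag{4}$$

The strict inequalities matter for learning: no two queue lengths at which the provider sells have the same marginal customer.

### 4.2. Pricing Under an Unknown Demand Scenario

For a belief $\pi$, let $m(t)=\int F(t)\,\pi(dF)$. Let $\pi^{t,+}$ and $\pi^{t,-}$ be the posteriors after a sale and a lost sale at cutoff $t$. The Bayesian value function satisfies
$$
\begin{aligned}
(\beta+\lambda+\mu)V_n(\pi)=\mu V_{(n-1)^+}(\pi)+\lambda\max_{t\in T_n}\big\{&m(t)[U_n(t)+V_{n+1}(\pi^{t,+})]\\
&+(1-m(t))V_n(\pi^{t,-})\big\}.
\end{aligned}\tag{5}
$$
The action sets are compact, the rewards are bounded and continuous, and the transitions are weakly continuous. For such discounted problems, $V$ is continuous, an optimal policy exists, and every optimal policy almost surely chooses maximizers in (5) (Rieder 1975, Schäl 1975).

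Fix an optimal Bayesian policy. Let $Q_i$, $\pi_i$, and $\tau_i$ be the queue length, belief, and cutoff after $i$ epochs. Let $W_i$ be the expected discounted revenue from then on, given the history *and the true scenario* $F$. Thus $W_i$ measures what the provider actually earns, which may differ from what she expects.

**Proposition 2.** *Under an admissible prior, the following hold almost surely.*

1. *The beliefs converge weakly to a belief $\pi_\infty$ whose mean $G$ is smooth, and the system is empty infinitely often.*
2. *Every limit point $t_0$ of the cutoffs used in the empty system extends to a sequence $(t_n)$ that is optimal for $G$ and satisfies $F(t_n)=G(t_n)$ for all $n$. These equalities also hold for $\pi_\infty$-almost every scenario.*
3. *Along the visits to any queue length $n$ that recurs infinitely often, $W_i$ converges to a limit $\bar v_n\ge v_n^{G,0}$.*

In the limit, the provider acts as if she knew the scenario to be $G$, and her sales confirm this belief. Away from the cutoffs that she uses, $G$ can be far from $F$.

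## 5. Revenue Under the Optimal Bayesian Policy

### 5.1. The Revenue Guarantee

Define $k(\rho)=2+3\ln\max\{\rho,1\}$.

**Theorem 1.** *Assume (1). Fix any $\lambda,\mu,\beta>0$, any admissible prior, and any optimal Bayesian policy. Almost surely, if the true scenario $F$ is regular, then*
$$v_n^{F,\,k(\rho)}\ \le\ \bar v_n\ \le\ v_n^{F,\,0} \tag{6}$$
*for every queue length $n$ that recurs infinitely often, including $n=0$. In particular, a handicap of two service times suffices when $\lambda\le\mu$.*

The theorem follows from Proposition 2 and two deterministic results. In both, $G$ is smooth, $(t_n)$ is optimal for $G$ with displacement costs $(D_n)$, and $F$ is a regular scenario with $F(t_n)=G(t_n)$ for all $n$.

**Lemma 1.** *If $B_n>0$, the true net profit $\Pi_n(t)=F(t)[U_n(t)-D_n]$ is nondecreasing for $t\le t_{n+1}$. If also $n\ge1$, it is nonincreasing for $t\ge t_{n-1}$.*

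**Proposition 3.** *For all $n\ge0$, $v_n^{G,0}\ge v_n^{F,k(\rho)}$.*

Lemma 1 confines the provider's mistake at length $n$ to the interval between her two neighboring cutoffs. Such a mistake can be costly for two reasons. First, neighboring states have different waits, and two extra service times offset this difference directly. Second, they have different displacement costs. The Bellman equation bounds the growth of $D_n$ by the delay cost of the admitted customers divided by the spare capacity. When $\rho\le1$, the additional sales that a better price could attract never exceed that spare capacity. The two factors cancel, and the handicap on the customers already admitted covers what remains.

When $\rho>1$, sales can exceed capacity and the cancellation is incomplete. We then compare the informed provider with the Bayesian provider at a randomly shifted queue length. The expected shifts add up to at most $3\ln\rho$.

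The handicap converts into a bound on the loss per unit time.

**Corollary 1.** *In the setting of Theorem 1, almost surely, if $F$ is regular and $c(t)\le\bar c$ on its support, then*
$$\beta\,(v_n^{F,0}-\bar v_n)\le k(\rho)\,\rho\,\bar c$$
*for every recurring $n$.*

For $\rho\le1$, this is at most the cost of keeping two of the most impatient customers waiting. If $\lambda$ and $\mu$ grow in proportion, revenue grows linearly and the bound does not change.

### 5.2. Sharpness of the Guarantee

**Proposition 4.** *Fix $\lambda>0$ and $\zeta>0$.*

1. *Fix also $\mu>0$ and $0\le k<2$. There are customer attributes with $\sigma=0$, a discount rate, and an admissible two-point prior containing a regular scenario $F$, with the following property. Under every optimal Bayesian policy the belief never changes, queue length one recurs, and $\bar v_1<\zeta\,v_1^{F,k}$.*
2. *Suppose instead that service is instantaneous, so that there is no queue, and let $R=\sigma=1$. There are a discount rate and an admissible two-point prior containing the uniform scenario, under which every optimal policy charges a single price forever. In the uniform scenario, this price earns less than the fraction $\zeta$ of the optimal revenue.*

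With any handicap below two, the lower bound in (6) therefore fails even up to a constant factor. Taking $k=0$ shows that exact convergence to optimal prices cannot be guaranteed. Part 2 shows that smoothness and regularity give no protection without the queue. Both examples use a high discount rate.

## 6. Price Convergence Under the Optimal Bayesian Policy

Afèche and Ata associate fast service with good learning. The next two results make this connection for general priors.

First let $\sigma>0$. Write $r(t)=F(t)(R-\sigma t)$ for the revenue per arrival without waiting, and let $r^*=\max_Y r$ and $\bar c=\max_Y c$.

**Corollary 2.** *Let $\sigma>0$ and $\rho\le1$, and let the prior be admissible. Almost surely, if $F$ is regular, every limit point $t_0$ of the cutoffs used in the empty system satisfies*
$$r(t_0)\ge\frac{r^*-2\bar c/\mu}{1+\rho}.$$

As $\mu\to\infty$ with $\lambda$ fixed, the limiting prices in the empty system therefore approach the set of true monopoly prices. Together with Proposition 4(2), this reveals a discontinuity. The same prior and discount rate can give almost no revenue under instantaneous service, yet almost full limiting revenue at every sufficiently large finite speed.

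If the uncertainty is low-dimensional, fast service gives exact learning, even without regularity.

**Corollary 3.** *Let an admissible prior be concentrated on a family in which any two distinct scenarios take a common value in $(0,1)$ at no more than $d$ points. If*
$$h(d+1)(1+\rho+\dots+\rho^{d+1})<R\mu,$$
*then almost surely $\pi_\infty$ is the point mass at $F$, and $\bar v_n=v_n^{F,0}$ for every recurring $n$.*

## 7. Concluding Remarks

Under smooth priors and regular one-dimensional demand, the price variation needed to manage congestion also limits the cost of incomplete learning. At loads up to one, the worst-case cost is two mean service times per customer. Smoothness keeps the cutoffs at different queue lengths distinct, and regularity lets comparisons between neighboring cutoffs rule out distant improvements.

Three questions remain open. Our guarantee is a limit statement and gives no rate of convergence. For $\rho>1$, we know only that the smallest valid handicap lies between $2$ and $2+3\ln\rho$. Finally, if valuations and delay costs vary independently, sales at different queue lengths no longer test the same demand curve, and a different argument is needed.

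## Appendix. Proofs

Choose the time unit so that $\mu=1$ and $\lambda=\rho$. Equation (3) is the fixed-point equation of the operator
$$(\mathcal Tv)_n=\frac{v_{(n-1)^+}+\rho\max_{t\in T_{n+k}}\{F(t)[U_{n+k}(t)+v_{n+1}]+(1-F(t))v_n\}}{\beta+\rho+1}.$$
This is a monotone contraction with modulus $\gamma$. Hence a bounded sequence satisfying (3) with "$\ge$" dominates the solution, and one satisfying it with "$\le$" is dominated by it.

If $v$ is nonincreasing, the maximum over $T_{n+k}$ equals the supremum over $Y$, so $\mathcal Tv$ is nonincreasing. The solution therefore has $D_n\ge0$. For $v=v^{G,0}$ we write
$$\beta v_n=D_{n-1}+H_n,\qquad H_n=\rho\sup_{t\in Y}G(t)[U_n(t)-D_n]\ge0. \tag{A1}$$
Subtracting consecutive equations gives
$$D_n-D_{n-1}=H_n-H_{n+1}-\beta D_n\le H_n-H_{n+1},\qquad n\ge0. \tag{A2}$$

### Proof of Proposition 1

*Step 1: Single crossing.* Fix $y\in Y\setminus\{0\}$ and put $z_l=U_l(y)-D_l$. We claim that there is no $n$ with $z_n\le0\le z_{n+1}$. The argument is a direct form of the familiar fact that birth–death resolvents preserve unimodality.

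Suppose such an $n$ exists, and put $j=n+1$. Let $j_1\le n$ be the least index such that $z_l\le0$ for $j_1\le l\le n$. Let $j_2>j$ be the first index with $z_{j_2}<0$. It exists because $z_l\le U_l(y)\to-\infty$. The sequence
$$A_l=v_l+\sum_{i<l}U_i(y)$$
has increments $z_l$, so $A_j\le\min\{A_{j_1},A_{j_2}\}$.

Since $U_{j_2-1}(y)\ge0$, (2) gives $B_l\ge0$ for $l\le j_2$. Put $\Psi=\rho\max_tG(t)(y-t)$. For $l\le j_2$, the identity $U_l(t)-D_l=z_l+B_l(y-t)$ shows that $H_l-B_l\Psi$ is nonnegative if $z_l\ge0$ and nonpositive if $z_l\le0$. By (A1),
$$\beta A_l=f_l-z_{l-1}\mathbf 1_{\{l\ge1\}}+(H_l-B_l\Psi),$$
where
$$f_l=\beta\sum_{i<l}U_i(y)+U_{l-1}(y)\mathbf 1_{\{l\ge1\}}+B_l\Psi .$$
Thus $\beta A_j\ge f_j$, while $\beta A_l\le f_l$ for $l=j_1,j_2$. It follows that $f_j\le\min\{f_{j_1},f_{j_2}\}$.

However, $f$ is strictly concave. Its first term has second difference $-\beta c(y)<0$. Its second term has increments $U_0(y)\ge0,-c(y),-c(y),\dots$, and its third term is affine. Since $j_1<j<j_2$, we have a contradiction.

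*Step 2: The cutoffs.* If $H_n>0$, define the break-even type $b_n\in Y\setminus\{0\}$ by $U_n(b_n)=D_n$. This is possible by (2), except when $\sigma=n=0$, in which case we put $b_0=\infty$ and have $t_0=\infty$. Outside that case, $t_n$ maximizes $G(t)(b_n-t)$ and lies in $(0,b_n)$. If $H_n=0$, then $t_n=0$: by (2), a positive cutoff with zero profit could be lowered to give positive profit.

We have $H_0=\beta v_0>0$. If $H_{n+1}>0$, Step 1 with $y=b_{n+1}$ gives $U_n(b_{n+1})>D_n$. Hence $H_n>0$ and $b_n>b_{n+1}$. Let $N=\inf\{n:H_n=0\}$. Then $t_n>0$ exactly when $n<N$.

Let $n+1<N$ and $b_n<\infty$. Adding the optimality inequalities of $t_n$ and $t_{n+1}$ gives
$$(b_n-b_{n+1})(G(t_n)-G(t_{n+1}))\ge0.$$
If $t_{n+1}>t_n$, then $G(t_{n+1})=G(t_n)>0$, and $t_n$ would be strictly better than $t_{n+1}$ in state $n+1$. If $t_{n+1}=t_n=t$, the first-order condition $G'(t)(b-t)=G(t)>0$ would hold for two different values of $b$. Hence $t_{n+1}<t_n$.

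*Step 3: The system size.* Let $N<\infty$. Since $H_N=0$, we have $R-D_N\le hN$. Summing (A2) from $n$ to $N$ gives $D_N-D_{n-1}\le H_n$. Therefore
$$(R-D_{n-1})^+\le hN+H_n,\qquad 0\le n\le N .$$
Now use $H_N=0$ and $H_n\le\rho(R-D_n)^+$, and iterate down to $D_{-1}=0$. This gives (4). ∎

### Proof of Proposition 2

Let $\mathcal F_i$ denote the history after $i$ epochs, including the choice of $\tau_i$.

*Step 1: Beliefs converge.* By martingale convergence, $\pi_i$ converges weakly to the conditional law $\pi_\infty$ of $F$ given $\mathcal F_\infty$. Let $G_i(t)$ and $s_i(t)$ be the mean and variance of $F(t)$ under $\pi_i$, for $i\le\infty$, and put $G=G_\infty$.

The first and second moments are distribution functions in $t$, and they converge pointwise to continuous distribution functions. By Pólya's theorem, $G_i\to G$ and $s_i\to s_\infty$ uniformly. The moment condition in admissibility almost surely holds under $\pi_\infty$, so $G$ is smooth by dominated convergence.

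*Step 2: Recurring cutoffs are learned.* If epoch $i+1$ is an arrival, Bayes' rule shows that $G_{i+1}(\tau_i)-G_i(\tau_i)$ equals either $s_i(\tau_i)/G_i(\tau_i)$ or $-s_i(\tau_i)/(1-G_i(\tau_i))$. Along such epochs,
$$s_i(\tau_i)\le\|G_{i+1}-G_i\|_\infty\to0 .$$
Arrivals have a fixed positive conditional probability. The conditional Borel–Cantelli lemma therefore gives $s_i(\tau_i)\to0$ along all epochs.

Thus every limit point of $(\tau_i)$ lies in the closed set $Z=\{t:s_\infty(t)=0\}$. This set contains $0$, and we include $\infty$ in it when $\sigma=0$. Using a countable dense subset of $Z$, we see that $\pi_\infty$-almost every scenario equals $G$ on all of $Z$. Because $\pi_\infty$ is the conditional law of $F$, the true scenario does so almost surely. By compactness and uniform convergence,
$$F(\tau_i)-G_i(\tau_i)\to0. \tag{A3}$$

*Step 3: A limiting policy.* Since $\sup T_n\to0$, conditional on $F$ the queue has uniformly negative drift above some level. It returns below that level infinitely often, and so it also empties infinitely often. If the cutoffs used at length $n$ have a positive limit point, the conditional Borel–Cantelli lemma shows that length $n+1$ recurs.

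Starting from $t_0$, choose successively a limit point $t_n$ of the cutoffs used at length $n$. Stop at the first index $N$ with $t_N=0$, if there is one, and put $t_n=0$ for $n>N$. Otherwise put $N=\infty$.

Let $v$ be the value of this stationary policy under $G$, and let $D_n=v_n-v_{n+1}$. All $t_n$ lie in $Z$, so the policy also has value $v$ in $\pi_\infty$-almost every scenario. Consequently,
$$V_n(\pi')\ge v_n\quad\text{for all $n$ and all }\pi'\ll\pi_\infty. \tag{A4}$$

*Step 4: This policy is optimal for $G$.* For $n\le N$, continuity shows that $t_n$ is a maximizer in (5) at $\pi_\infty$. Using it leaves $\pi_\infty$ unchanged. Hence $V(\pi_\infty)$ and $v$ are bounded solutions of the same linear equations on the states $n\le N$, and they agree there.

Apply (A4) to the posteriors in (5). This gives
$$\beta v_n\ge D_{n-1}+\rho G(t)[U_n(t)-D_n],\qquad n\le N,\ t\in T_n,$$
with equality at $t_n$. So $v$ satisfies (3) for $G$ in these states. In particular $N\ge1$, because $v\equiv0$ violates the inequality at $n=0$.

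If $N<\infty$, we must also check the states $n>N$. Rejection in the states $n\ge N$ gives
$$D_n=\beta v_N(1+\beta)^{-(n-N+1)}\ge0,\qquad n\ge N-1.$$
Hence $U_n(0)-D_n$ is concave on $n\ge N-1$. It is nonnegative at $N-1$, by (2) and the optimality of $t_{N-1}>0$. It is nonpositive at $N$, because rejection is optimal there. So it is nonpositive for all $n\ge N$, and by (2) rejection attains the maximum in all these states. Thus $v=v^{G,0}$, which proves part 2.

*Step 5: True revenues converge.* Put $L_i=V_{Q_i}(\pi_i)$, and let $p_{i+1}$ be the payment received at epoch $i+1$. Then
$$L_i=\mathbb E[\gamma(p_{i+1}+L_{i+1})\mid\mathcal F_i].$$
Conditioning also on $F$ only changes the purchase probability from $G_i(\tau_i)$ to $F(\tau_i)$. Payments and values are bounded. Iterating, we obtain a constant $C$ such that
$$|W_i-L_i|\le C\,\mathbb E\Big[\sup_{j\ge i}|F(\tau_j)-G_j(\tau_j)|\ \Big|\ \mathcal F_i,F\Big].$$
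The right side tends to zero almost surely, by (A3) and dominated convergence for conditional expectations along an increasing filtration. Along the visits to $n$, we therefore have $W_i\to V_n(\pi_\infty)\ge v_n^{G,0}$, by (A4). ∎

### Proof of Lemma 1

If $n\ge N$, then $t_{n+1}=0$, and $U_n(t)-D_n$ is nonpositive and decreasing. Hence $\Pi_n$ is nonincreasing on $Y$, and both claims hold.

If $n<N$, then $\Pi_n(t)=B_nF(t)(b_n-t)$, and $\Pi_n'(t)$ has the sign of $b_n-\varphi(t)$. Since $F$ and $G$ agree at all cutoffs, $\Pi_n(t_n)\ge\Pi_n(t_j)$ for every finite $t_j$.

By Proposition 1, $t_{n+1}<t_n$. The mean value theorem gives $\xi\in(t_{n+1},t_n)$ with $\varphi(\xi)\le b_n$. By regularity, $\Pi_n$ is nondecreasing on $[0,\xi]$. Similarly, if $n\ge1$ and $t_{n-1}$ is finite, there is $\xi'\in(t_n,t_{n-1})$ with $\varphi(\xi')\ge b_n$. Then $\Pi_n$ is nonincreasing beyond $\xi'$. ∎

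### Proof of Proposition 3

Write $v=v^{G,0}$ and $k=k(\rho)$. Define
$$x(t)=\rho F(t),\qquad x_n=x(t_n),\qquad X_n=\max\{x_n,1\},\qquad \eta_n=1-X_n/X_{n-1},$$
with $t_{-1}=\sup Y$ and $x_{-1}=\rho$. The sequence $(x_n)$ is nonincreasing, so $\eta_n\in[0,1)$. Put $\delta_n=D_{n+1}-D_n$, and put $K_n=x_nc(t_n)$ whenever $t_n$ is finite.

*Step 1: Displacement costs grow slowly.* The sequence $(K_n)$ is nonincreasing. This is clear if $\kappa\ge0$. If $\kappa<0$ and $n<N$, the optimality of $t_n$ gives $x_nt_n-x_{n+1}t_{n+1}\le b_n(x_n-x_{n+1})$. Hence
$$K_n-K_{n+1}\ge c(b_n)(x_n-x_{n+1})\ge0.$$

Evaluating the supremum in $H_{n+1}$ at $t_n$, and using (A2), we get
$$\delta_{n-1}\le H_n-H_{n+1}\le K_n+x_n\delta_n,\qquad n\ge1.$$
Fix $j\ge0$ with $t_j$ finite. Let $S=\sup_{l\ge(j-1)^+}\delta_l^+$, which is finite because $v$ is bounded. The last display gives $S\le K_j+x_jS$. Therefore
$$(1-x_j)^+\,\delta_l\le K_j\qquad\text{for all }l\ge(j-1)^+. \tag{A5}$$

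*Step 2: A one-state comparison.* Put
$$\varepsilon_m=\max\{0,\ \eta_m(D_{m+1}-D_m),\ \eta_{m+1}(D_{m+2}-D_m)\}.$$
We claim that
$$x(t)\,[U_{m+2}(t)-D_m-\varepsilon_m]\le H_m\qquad\text{for all }m\ge0,\ t\in Y. \tag{A6}$$
This is immediate if $U_{m+2}(t)\le D_m$. It is also immediate if $\sigma=m=0$, since then $H_0=\rho(R-D_0)$. In the remaining cases, (2) shows that $B_m$, $B_{m+1}$, and $B_{m+2}$ are positive, so Lemma 1 applies in these three states.

If $t<t_{m+1}$ or $t>t_{m-1}$, Lemma 1 bounds $\rho\Pi_m(t)$ by its value at that cutoff. This value is at most $H_m$, because $F=G$ there. As $U_{m+2}\le U_m$, (A6) follows.

Otherwise $t_j\le t\le t_{j-1}$ for some $j\in\{m,m+1\}$. Put $\ell=j+1-m\in\{1,2\}$ and $\Gamma=D_{j+1}-D_m$. Lemma 1 in state $j+1$ gives
$$
\begin{aligned}
x(t)[U_{m+2}(t)-D_m]&\le x(t)[U_{j+1}(t)-D_{j+1}]+x(t)\Gamma\\
&\le x_j[U_{j+1}(t_j)-D_{j+1}]+x(t)\Gamma\\
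&=x_j[U_m(t_j)-D_m]-\ell K_j+(x(t)-x_j)\Gamma\\
&\le H_m-\ell K_j+(x(t)-x_j)\Gamma .
\end{aligned}
$$
If $\Gamma\le0$, we are done. Suppose $\Gamma>0$. Since $x(t)\le X_{j-1}$,
$$x(t)-x_j\le(1-x_j)^++(x(t)-X_j)^+\le(1-x_j)^++\eta_jx(t).$$
The quantity $\Gamma$ is a sum of $\ell$ increments covered by (A5), so $(1-x_j)^+\Gamma\le\ell K_j$. Also $\eta_j\Gamma\le\varepsilon_m$. This proves (A6).

If $\rho\le1$, all $\varepsilon_m$ vanish. Then (A1) and (A6) say that $v$ satisfies (3) with "$\ge$" for scenario $F$ and handicap $2$, and the proposition follows.

*Step 3: A random shift for general $\rho$.* Choose independent random variables $J_m\in\{0,1,2\}$ with
$$\mathbb E D_{m+J_m}=D_m+\varepsilon_m .$$
Specifically, according to which term attains the maximum in $\varepsilon_m$, let $J_m$ be $0$ surely, or $1$ with probability $\eta_m$, or $2$ with probability $\eta_{m+1}$. In the last two cases it is $0$ otherwise. Then $\mathbb EJ_m\le\eta_m+2\eta_{m+1}$. Since $\eta_m\le\ln(X_{m-1}/X_m)$,
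$$\sum_m\mathbb EJ_m\le3\ln X_{-1}=k-2.$$

Fix $n_0\ge0$. Set $M_{n_0}=n_0$ and $M_{n+1}=M_n+J_{M_n}+1$. This sequence is strictly increasing, so each $J_m$ is used at most once. Hence, given $M_n=m$, the variable $J_{M_n}$ has the law of $J_m$. Moreover,
$$\mathbb EM_n\le n+k-2.$$

Define $\tilde D_n=\mathbb ED_{M_{n+1}-1}$ for $n\ge n_0-1$. Set $\tilde v_{n_0}=v_{n_0}$ and $\tilde v_{n+1}=\tilde v_n-\tilde D_n$ for $n\ge n_0$. If $n_0\ge1$, also set $\tilde v_{n_0-1}=v_{n_0-1}$.

Because all $D_l$ are nonnegative, $v_{M_n}-v_{M_{n+1}}\ge D_{M_{n+1}-1}$. By induction, $v_{n_0}\ge\tilde v_n\ge\mathbb Ev_{M_n}\ge0$. For $n\ge n_0$ and $t\in Y$, (A1) and (A6) now give
$$
\begin{aligned}
\beta\tilde v_n&\ge\mathbb E[D_{M_n-1}+H_{M_n}]\\
&\ge\tilde D_{n-1}+x(t)\,[\mathbb EU_{M_n+2}(t)-\tilde D_n]\\
&\ge\tilde D_{n-1}+x(t)\,[U_{n+k}(t)-\tilde D_n].
\end{aligned}
$$
The last step holds because $U_w(t)$ is affine and nonincreasing in $w$. Thus $(\mathcal T\tilde v)_n\le\tilde v_n$ for $n\ge n_0$, where $\mathcal T$ is the operator for scenario $F$ and handicap $k$.

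Let $u=v^{F,k}$. We prove $u_{n_0}\le v_{n_0}$ by induction on $n_0$. Assume that $u_{n_0-1}\le v_{n_0-1}$; nothing is assumed if $n_0=0$. Put $e=\sup_{n\ge n_0}(u_n-\tilde v_n)^+$. For $n\ge n_0$,
$$u_n=(\mathcal Tu)_n\le(\mathcal T\tilde v)_n+\gamma e\le\tilde v_n+\gamma e.$$
Hence $e=0$ and $u_{n_0}\le\tilde v_{n_0}=v_{n_0}$. ∎

### Proof of Theorem 1

Propositions 2 and 3 give $\bar v_n\ge v_n^{G,0}\ge v_n^{F,k(\rho)}$. For the upper bound, the Bayesian provider's continuation policy is feasible for a provider who knows $F$. Hence $W_i\le v_{Q_i}^{F,0}$. ∎

### Proof of Corollary 1

In (3) with $k=0$, the supremum over $Y$ is attained in the support of $F$. Introducing the handicap $k$ therefore lowers the right side, evaluated at $v^{F,0}$, by at most $k\rho\bar c$. So $v^{F,0}-k\rho\bar c/\beta$ satisfies the handicapped equation with "$\le$", and is at most $v^{F,k}$. Now apply Theorem 1. ∎

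### Proof of Proposition 4

*Step 1: The scenarios for part 1.* Take $\sigma=0$, $\kappa=1$, and the regular scenario $F(t)=1-e^{-t}$. Choose $\epsilon\in(0,1/2)$ such that
$$g:=3-(1+k)(1+2\epsilon)>0.$$
Put $b_1=2-\epsilon$ and $b_2=1/2-\epsilon$. Choose $t_1\in(b_2,b_1)$ so close to $b_1$ that
$$P_1:=F(t_1)(b_1-t_1)<\zeta F(\epsilon)g.$$
Choose $t_2\in(0,b_2)$ so small that $F(t_2)(b_1-t_2)<P_1$, and put $P_2=F(t_2)(b_2-t_2)$. The function
$$E(t)=\min\{1,\ P_1/(b_1-t)^+,\ P_2/(b_2-t)^+\}$$
is positive, continuous, and nondecreasing. For $n=1,2$, it equals $P_n/(b_n-t)$ near $t_n$, and $E(t_n)=F(t_n)$.

Choose a continuously differentiable distribution function $G$ with positive density such that:

- $G(t)=E(t)-(t-t_n)^2$ near $t_n$, for $n=1,2$;
- $G<E$ except at $t_1$ and $t_2$;
- $G=F$ near zero and for large $t$.

Such a function exists because $E$ is continuous and nondecreasing. Between consecutive prescribed pieces, let $G$ rise slowly at first and then quickly just before the next piece. By compactness, there is $\omega>0$ with
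$$G(t)(b_n-t)\le P_n-\omega(t-t_n)^2,\qquad t\in[0,3],\ n=1,2. \tag{A7}$$

Choose $\alpha_0\in(0,1)$ below the positive number $\inf G'/F'$. Then $F_-=(G-\alpha_0F)/(1-\alpha_0)$ is a smooth scenario. The prior puts probability $\alpha_0$ on $F$ and the rest on $F_-$. Its mean is $G$, and $\Delta=F-F_-$ vanishes at $t_1$ and $t_2$.

*Step 2: The customer attributes.* Put $H_0=\rho(R-D_0)$, $H_1=\rho P_1$, $H_2=2\rho P_2$, and $H_n=0$ for $n\ge3$. Determine $R,h,D_0,D_1,D_2$ from the linear system
$$(1+\beta)D_n=D_{n-1}+H_n-H_{n+1}\quad(n=0,1,2),$$
$$R-n(h+b_n)=D_n\quad(n=1,2).$$
Divide the first three equations by $1+\beta$ and let $\beta\to\infty$. The limiting system is nonsingular. So for large $\beta$ there is a unique solution, and it tends to $(3,1+\epsilon,0,0,0)$.

For large $\beta$, we thus have $R>D_0$, $t_n\in T_n\subset[0,3]$ for $n=1,2$, and $T_n=\{0\}$ for $n\ge3$. Put $D_n=D_{n-1}/(1+\beta)$ for $n\ge3$, and $v_n=(D_{n-1}+H_n)/\beta$. Then $v_n-v_{n+1}=D_n$. By (A7), $v=v^{G,0}$, with optimal cutoffs $\infty,t_1,t_2,0,\dots$. These cutoffs are uninformative and earn $v$ in both scenarios.

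*Step 3: The provider never experiments.* Let $\alpha$ be the current probability of $F$, and put $z=\alpha-\alpha_0$. Fix $n\in\{1,2\}$ and $t\in T_n$, and put $s=|t-t_n|$. The purchase probability is $m=G(t)+z\Delta(t)$. After an arrival, the updated belief has mean $\alpha$ and variance
$$\frac{\alpha^2(1-\alpha)^2\Delta(t)^2}{m(1-m)}\le\min\Big\{1,\frac{\Delta(t)^2}{F(t)(1-F(t))}\Big\},$$
interpreted as zero at $t=0$. Hence there is a constant $L>0$, independent of $\alpha$ and $\beta$, such that this variance is at most $Ls^2$ and $|\Delta(t)|\le Ls$.

Put $a=\omega/(2L)$ and $\hat V_n(\alpha)=v_n+az^2$. We have $|U_n(t)-D_n|=n|b_n-t|\le6$. By (A7), $\hat V$ satisfies (5) with "$\ge$" in states $1$ and $2$ provided that
$$\beta az^2+\rho\omega s^2\ge6\rho L|z|s+\rho aLs^2 .$$
This holds for all $z$ and $s$ once $\beta\ge18\rho L^2/(a\omega)$, and it is strict when $z=0<s$. In the other states every cutoff is uninformative, and the inequality is immediate.

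Hence $V\le\hat V$. By Step 2, $V_n(\alpha_0)=v_n$. At $\alpha_0$, strictness shows that $t_n$ is the only optimal cutoff in state $n\in\{1,2\}$. Selling is strictly optimal in state $0$, because $R>D_0$. The belief therefore never changes, and $\bar v_1=v_1$.

As $\beta\to\infty$, we have $\beta v_1=D_0+\rho P_1\to\rho P_1$. On the other hand, using cutoff $\epsilon$ gives
$$(\beta+\rho+1)\,v_1^{F,k}\ge\rho F(\epsilon)U_{1+k}(\epsilon)\to\rho F(\epsilon)g.$$
So $\bar v_1<\zeta v_1^{F,k}$ for large $\beta$, which proves part 1.

*Step 4: Part 2.* Take $F(t)=t$ on $[0,1]$ and $b_1=1$. Choose $t_1\in(0,1)$ with $P_1=t_1(1-t_1)<\zeta/4$. Construct $G$ and $F_-$ as in Step 1, with the single point $t_1$ and with $G=F$ near both endpoints. There is now one physical state, no displacement cost, and $v=\lambda P_1/\beta$. The inequality of Step 3, with $\lambda$ in place of $\rho$, shows that for large $\beta$ the provider uses $t_1$ forever. She earns $P_1$ per arrival, whereas the optimum under $F$ is $1/4$. ∎

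### Proof of Corollary 2

By Propositions 2 and 3,
$$\rho\, r(t_0)\ge H_0=\beta v_0^{G,0}\ge\beta v_0^{F,2}.$$
Let $t^*$ maximize $r$. If $U_2(t^*)<0$, then $r^*<2\bar c$ and the claim is trivial. Otherwise, the handicapped provider can use $t^*$ in the empty system and reject elsewhere. With $x=\rho F(t^*)$, the value of this policy gives
$$\beta v_0^{F,2}\ge\frac{x\,U_2(t^*)}{1+x/(1+\beta)}\ge\frac{\rho\,(r^*-2\bar c)}{1+\rho}.$$
Combining the two displays proves the claim. ∎

### Proof of Corollary 3

Apply Proposition 1 to the cutoffs of Proposition 2. By (4), $N\ge d+2$. So $t_1,\dots,t_{d+1}$ are distinct interior points. The first-order conditions give $G'(t_n)>0$ at each of them, and hence $0<G(t_n)<1$.

Under $\pi_\infty$, almost every scenario agrees with $G$ at these $d+1$ points. At most one member of the family does so. Thus $\pi_\infty$ is a point mass. As it is the conditional law of $F$, it is almost surely the point mass at $F$. Then $G=F$, and Proposition 2(3) with $W_i\le v_{Q_i}^{F,0}$ gives $\bar v_n=v_n^{F,0}$. ∎
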